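# Beyond One Head: The Sharp Transport Price of Shared Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompts shared by all images cannot always move a feature distribution along a Wasserstein geodesic. Zheng et al. (2026) computed the minimum action for one frozen scalar attention head and found a gap once there are three distinct content normalizers. We treat their model with any number $H$ of summed heads and $d$ distinct normalizers. Between endpoints with nonnegative head values, the minimum action is at most $\max\{1,d-2H+1\}$ times the unconstrained action, and **this constant is optimal for every $H$ and $d$**. When $d>2H$ and the log-normalizers span an interval of length $L$, the worst relative excess is $\min\{L^2,L,d-2H\}$ up to absolute constants. Both results are new even for one head. The gap appears **exactly at $2H+1$ normalizers**, and from there on we identify every endpoint pair that has one. For signed endpoints, the ratio can be unbounded. We also extend the one-head action formula to vector endpoints with different directions.

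## 1 Introduction

Visual prompt tuning adapts a frozen transformer through a few tokens that every image sees (Jia et al., 2022). Changing these tokens moves all features at once, and attention limits which joint motions are possible. Zheng et al. (2026) measure this limitation by comparing the least kinetic action of an attainable path with the squared Wasserstein distance $D^2$ between its endpoints.

Their main theorem evaluates this action for one scalar head with zero content values. For positive endpoints, it gives no gap with two distinct normalizers, and a positive gap with three unless the endpoints are proportional. They also show that summing two heads closes the gap between *one-head* endpoints. This leaves open the endpoints that use all the heads, and it does not say how large the gap can be. We therefore ask: *how much can shared attention cost when $H$ heads are summed?*

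The one-head proof unrolls a two-dimensional cone into the plane. With $H$ heads the family has $2H$ parameters and degenerates where heads merge or switch off, so we use its normal vectors instead. A normal either points away from every target or annihilates a $2H$-dimensional space of rational functions. In both cases a suitable potential decreases at unit rate inside the family, and its initial value bounds the length of a path to the target.

The paper makes three contributions. ① We determine the **exact worst-case action ratio** for every number of heads and normalizers (Theorem 4.1). ② We prove a **bound that depends only on the spread** of the normalizers, and obtain the order of the worst case in all three parameters (Theorem 4.2, Corollary 4.4). ③ We locate the **threshold at $2H+1$ normalizers** (Theorem 4.5) and examine signed endpoints, vector outputs and nonzero content.

## 2 Related Work

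**Prompt tuning and constrained transport.** Petrov et al. (2024) split the output of a prompted head into a content part and a prompt part. The model and the action problem used here are those of Zheng et al. (2026), the closest earlier work. Their Corollary 4.4 is the case $H=1$ of our Theorem 4.5, and their Theorem 4.3 is the aligned case of our Proposition 4.7(a). We reuse their device of bounding action through the distance from the endpoint midpoint to the family.

**Moment cones and sign patterns.** Our outputs are moment vectors of measures with at most $H$ atoms for a Chebyshev system. The absence of a gap for $d\le2H$ also follows from the classical theory of principal representations (Karlin and Studden, 1966), from which we borrow the counting of zeros. The identity behind Theorem 4.5 is a form of the error formula for rational interpolation of Markov functions; see Beckermann et al. (2021). Our potential is built on the decomposition into elementary vectors of Rockafellar (1969).

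**Inner and outer distances.** Our upper bounds say that the attainable family is Lipschitz normally embedded. Kerner et al. (2017) prove this property, with constant $2\sqrt2$, for general and symmetric matrices of bounded rank. Their paths do not preserve moment structure, and in our setting no constant works for all normalizers. Our descent argument follows the decrease principle of nonsmooth analysis (Clarke et al., 1998). Proposition 4.7(a) uses the cone-over-a-product geometry known for rank-one tensors (Jacobsson et al., 2024).

## 3 Preliminaries

### 3.1 Summed heads and the attainable family

In a head with a common query, an image with content normalizer $Z>0$ and content numerator $A$ has output $(A+w)/(Z+\kappa)$. The prompts enter only through their *mass* $\kappa>0$ and weighted *value* $w$. We take $A=0$ except in Proposition 4.7(b).

Let $N$ images have distinct normalizers $Z_1<\dots<Z_d$ with multiplicities $n_i$. Put
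$$
\beta_i=\sqrt{n_i/N},\qquad \|f\|^2=\sum_i\beta_i^2f_i^2,\qquad u_\kappa=\Big(\frac1{Z_i+\kappa}\Big)_{i=1}^d,\qquad L=\log\frac{Z_d}{Z_1}.
$$
We call $L$ the *spread*. As in Proposition F.4 of Zheng et al., the heads share these normalizers, are controlled independently, and are summed. Their construction, with two token coordinates per head, realizes
$$
\mathcal S_H^\pm=\Big\{\sum_{h=1}^Hw_hu_{\kappa_h}:\ \kappa_h>0,\ w_h\in\mathbb R\Big\}.
$$
Let $\mathcal S_H$ be the subfamily with all $w_h\ge0$. The law $\mu_f$ of an output vector $f$ puts weight $n_i/N$ at $f_i$.

### 3.2 Distribution paths and kinetic action

The action of a path of laws is $\int_0^1|\dot\mu_t|_{W_2}^2\,dt$. For endpoints $x,y$, put $D=W_2(\mu_x,\mu_y)$. Let $\mathcal E_H$ be the infimum of the action over absolutely continuous paths from $\mu_x$ to $\mu_y$ whose laws all come from $\mathcal S_H$. Define $\mathcal E_H^\pm$ in the same way with $\mathcal S_H^\pm$. By constant-speed reparameterization, each is the square of an infimum of lengths.

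Vectors in $\mathcal S_H$ are nonincreasing in $i$, so sorted matching gives $W_2(\mu_f,\mu_g)=\|f-g\|$ on this family. For $x,y\in\mathcal S_H$,
$$
\|x-y\|^2=D^2\le\mathcal E_H^\pm\le\mathcal E_H .
$$

### 3.3 The worst-case price

Let $\Gamma(H,d,L)$ be the supremum of $\mathcal E_H/D^2$ over all choices of $d$ normalizers with spread $L$, all multiplicities, and all distinct $x,y\in\mathcal S_H$. Let $\Gamma^\pm(H,d,L)$ be the supremum of $\mathcal E_H^\pm/D^2$ over the same data. Thus $\Gamma^\pm\le\Gamma$.

## 4 Method: Short Paths within Summed Attention Heads

### 4.1 The exact worst-case price

**Theorem 4.1 (Sharp price of shared attention).** *For all $H,d\ge1$, all normalizers and multiplicities, and all $x,y\in\mathcal S_H$,*
$$
\mathcal E_H\le\max\{1,\ d-2H+1\}\,D^2 .
$$
*For every $H$ and $d$ the constant is optimal, even if $\mathcal E_H$ is replaced by $\mathcal E_H^\pm$.*

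Each added head therefore offsets exactly two normalizers. With one head and three normalizers, the action can come arbitrarily close to twice the unconstrained value and never exceeds it. The upper bound is proved in Appendix B, and optimality follows from Proposition 4.3.

### 4.2 Bounded spread gives a bounded price

In a large dataset nearly every image may have its own normalizer. The next bound does not depend on their number or on $H$.

**Theorem 4.2 (Price in terms of spread).** *For all $H,d\ge1$, all $x,y\in\mathcal S_H$ and every integer $J\ge1$,*
$$
\mathcal E_H\le J\cosh^2(L/J)\,D^2 .
$$

Taking $J=\lceil L\rceil$ shows that the price grows at most logarithmically in $Z_d/Z_1$. The proof is in Appendix C. Both upper bounds remain valid when all masses are confined to a compact interval containing the endpoint masses.

### 4.3 Pinned normalizers force long paths

**Proposition 4.3 (Lower bounds).** *Let $d\ge2H+1$ and $L>0$. For every integer $J$ with $2\le J\le d-2H+1$,*
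$$
\Gamma^\pm(H,d,L)\ge\max\Big\{1+\tanh^2\frac L4,\ \ J\tanh^2\frac{L}{4(J-1)}\Big\}.
$$

The examples give very large multiplicity to $2H-1$ normalizers at which the endpoints agree. This leaves one degree of freedom, along which the other outputs move one after another. Taking $J=d-2H+1$ and $L\to\infty$ proves optimality in Theorem 4.1; for $d\le2H$, optimality is trivial.

**Corollary 4.4 (Worst case in all parameters).** *Let $d\ge2H+1$, $L>0$ and $M=\min\{L^2,L,d-2H\}$. Then*
$$
\frac M{17}\le\Gamma^\pm(H,d,L)-1\le\Gamma(H,d,L)-1\le4M .
$$

Both statements are proved in Appendix D.2.

### 4.4 The normalization threshold

Write $x=\int u_\kappa\,d\nu_0(\kappa)$ and $y=\int u_\kappa\,d\nu_1(\kappa)$, where each nonnegative measure $\nu_b$ has at most $H$ atoms. Put $\bar\nu=(\nu_0+\nu_1)/2$. For a set $I$ of $2H+1$ indices, let
$$
\omega(\kappa)=\prod_{i\in I}(Z_i+\kappa),\qquad \omega_i=\prod_{j\in I\setminus\{i\}}(Z_i-Z_j),
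$$
and define, over real polynomials $Q$,
$$
\lambda_I=\min_{Q\ne0,\ \deg Q\le H}\ \frac{\int Q(-\kappa)^2\,\omega(\kappa)^{-1}\,d\bar\nu(\kappa)}{\sum_{i\in I}Q(Z_i)^2/(\beta_i|\omega_i|)} .
$$
This is the least generalized eigenvalue of two matrices of order $H+1$.

**Theorem 4.5 ($2H$ versus $2H+1$ normalizers).** *Let $x,y\in\mathcal S_H$. Then $\mathcal E_H=D^2$ if and only if $d\le2H$ or $\bar\nu$ has at most $H$ atoms. Otherwise, for every $I$,*
$$
\mathcal E_H\ge D^2+4\lambda_I^2>D^2 .
$$
*The same lower bound holds for the action of any continuous path of output vectors from $x$ to $y$ in $\mathcal S_H^\pm$.*

Above the threshold, the straight path is available only when the two endpoints together use at most $H$ masses. The two-head example of Zheng et al. is of this kind. Appendix D.3 contains the proof.

### 4.5 What changes with signs, vector outputs and content

The sign condition on the endpoints cannot be dropped. Call the multiplicities *separating* if their $2^d$ subset sums are distinct.

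**Proposition 4.6 (Signed endpoints have unbounded price).** *Fix any $d\ge4$ normalizers with separating multiplicities. Then $\mathcal E_2^\pm/D^2$ is unbounded over distinct $x,y\in\mathcal S_2^\pm$.*

For one head we can allow vector values $w\in\mathbb R^{d_{\rm out}}$. Let $(\kappa_b,w_b)$, $b=0,1$, be the endpoint aggregates. Put $R_b=|w_b|\,\|u_{\kappa_b}\|$, and let $\Delta$ be the length of the curve $v_\kappa=u_\kappa/\|u_\kappa\|$ between $\kappa_0$ and $\kappa_1$.

**Proposition 4.7 (One head with vector outputs).**

*(a) Let $A=0$ and $d,d_{\rm out}\ge2$. Let $w_0,w_1\ne0$ make an angle $\phi\in[0,\pi]$. The minimum action over attainable paths of laws is*
$$
R_0^2+R_1^2-2R_0R_1\cos\min\big\{\pi,\sqrt{\Delta^2+\phi^2}\big\}.
$$
*It exceeds $D^2$ whenever $\kappa_0\ne\kappa_1$ and $\phi>0$, already for $d=2$.*

*(b) Let the images have arbitrary content numerators in $\mathbb R^{d_{\rm out}}$, and let $z_j(t)$ be the output of image $j$. A retiming of the linear path of aggregates satisfies*
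$$
\int_0^1\sum_{j=1}^N|\dot z_j|^2\,dt\le\min\{d,\ 1+L/4\}\sum_{j=1}^N|z_j(1)-z_j(0)|^2 .
$$

Part (b) compares with the same-image endpoint cost, which after division by $N$ can exceed $D^2$. Both propositions are proved in Appendix E.

## 5 Conclusion

For $H$ summed heads, a gap first appears at $2H+1$ normalizers, and from there on the worst action ratio is exactly $d-2H+1$. At a given spread, the worst relative excess has order $\min\{L^2,L,d-2H\}$.

For $H\ge2$ we do not obtain a closed formula for each endpoint pair, and we assume common normalizers and zero content values. As in Zheng et al., a path is admissible when each of its laws is attainable. We do not claim that it lifts continuously to prompts at times when heads merge or switch off.

# Technical Appendices

## A Normal vectors and descent

In Appendices A–C we multiply coordinate $i$ by $\beta_i$, so that the norm is Euclidean. A function $\varphi(Z)$ is identified with the vector $(\beta_i\varphi(Z_i))_i$.

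Fix $0<\kappa_-<\kappa_+$ with all endpoint masses in $[\kappa_-,\kappa_+]$. Let $\mathcal S\subset\mathcal S_H$ be the subfamily with masses in this interval. It is closed, because a bound on the output bounds the nonnegative values $w_h$. Fix the target $y\in\mathcal S$.

Call $g$ *normal* at $z\in\mathcal S$ if $\langle g,z'-z\rangle\le o(\|z'-z\|)$ as $z'\to z$ in $\mathcal S$. If a smooth function has a local minimum on $\mathcal S$ at $z$, its negative gradient is normal there. We represent $z$ using distinct masses with strictly positive values.

**Lemma A.1 (Two kinds of normals).** *If $g$ is normal at $z$, then at least one of the following holds.*

*(i) $\langle g,y-z\rangle\le0$.*

*(ii) There is a list $c_1,\dots,c_{2H}\in[\kappa_-,\kappa_+]$ such that*
$$
g\perp\frac{W(Z)}{\prod_{j=1}^{2H}(Z+c_j)}\quad\text{for every polynomial }W\text{ with }\deg W\le2H-1. \tag{1}
$$
*The list contains every mass of $z$, and contains at least twice those in $(\kappa_-,\kappa_+)$.*

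**Proof.** Put $G(\kappa)=\langle g,u_\kappa\rangle$. Varying the values shows that $G$ vanishes at each mass of $z$, so $\langle g,z\rangle=0$. Varying the masses shows that $G'$ vanishes at each interior mass. If $G\le0$ on $[\kappa_-,\kappa_+]$, then $\langle g,y\rangle\le0$ and (i) holds.

Suppose instead that $G(c)>0$ at some point of the interval. Then $z$ has exactly $H$ masses, since otherwise $z+\varepsilon u_c\in\mathcal S$ would contradict normality. Count two zeros of $G$ at each interior mass and one at each boundary mass. We find one more zero for each boundary mass.

If $\kappa_-$ is a mass, then $G'(\kappa_-)\le0$. Either $\kappa_-$ is a double zero, or $G$ is negative just to its right and has a zero of odd order in $(\kappa_-,c)$. Such a zero is either uncounted or of order at least three. In the same way, a mass at $\kappa_+$ yields an additional zero in $(c,\kappa_+]$.

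This gives a list of $2H$ zeros, with multiplicity. If $c'$ occurs $m$ times in it, then $g\perp(Z+c')^{-j}$ for $1\le j\le m$. Partial fractions give (1). ∎

**Lemma A.2 (From steps to paths).** *Let $\psi:\mathcal S\setminus\{y\}\to[0,\infty)$. Suppose that for every $x\in\mathcal S$ and $0<\varepsilon<\|y-x\|$ there is $x'\in\mathcal S$ with*
$$
\|x'-x\|=\varepsilon,\qquad\psi(x')\le\psi(x)-\varepsilon. \tag{2}
$$
*Then each $x\ne y$ is joined to $y$ in $\mathcal S$ by a path of length at most $\psi(x)$.*

**Proof.** Repeat (2) until the distance to $y$ is at most $\varepsilon$, and then step to $y$. Since $\psi\ge0$, the process stops. The resulting polygon has length at most $\psi(x)+\varepsilon$ and stays within $\varepsilon$ of $\mathcal S$. Parameterize it at constant speed and let $\varepsilon\to0$. The Arzelà–Ascoli theorem gives a $\psi(x)$-Lipschitz limit path in the closed set $\mathcal S$. ∎

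## B Proof of the upper bound in Theorem 4.1

Assume $d\ge2H$ and put $k=d-2H+1$. The case $d<2H$ is treated at the end.

### B.1 A potential built from sign patterns

Let $U$ be the set of nonzero $\xi\in\mathbb R^d$ whose signs, including zeros, are those of $(W(Z_i))_i$ for some polynomial $W$ of degree at most $2H-1$. Clearing denominators shows that $y-z\in U$ for all $z\in\mathcal S\setminus\{y\}$. The set $U$ is open: $W$ vanishes at no more than $2H-1$ nodes, so a small perturbation of $W$ can take any prescribed signs there.

Call a $k$-element set $C\subset\{1,\dots,d\}$ *compatible* with $\xi$ if one of the two polynomials $W_C=\pm\prod_{j\notin C}(Z-Z_j)$ satisfies
$$
\xi_iW_C(Z_i)>0\qquad\text{for all }i\in C.
$$

For $\xi\in U$, every index $i$ with $\xi_i\ne0$ lies in some compatible set $C(i)$. To see this, consider the cone of polynomials of degree at most $2H-1$ whose value at each $Z_j$ is zero or has the sign of $\xi_j$. It is polyhedral, and it is pointed because $d\ge2H$. Hence it is generated by its extreme rays. Each extreme ray vanishes at $2H-1$ nodes, so it is spanned by $W_C$ for a compatible $C$. The cone contains a polynomial that is nonzero at $Z_i$, so some extreme ray is nonzero there.

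Let $\mathcal Q(\xi)$ be the convex hull of the indicator vectors of the compatible sets, and define
$$
\Phi(\xi)=\max_{q\in\mathcal Q(\xi)}\sum_i\sqrt{q_i}\,|\xi_i|\qquad(\xi\in U).
$$

**Lemma B.1 (Properties of the potential).** *The function $\Phi$ is lower semicontinuous on $U$, and*
$$
\|\xi\|\le\Phi(\xi)\le\sqrt k\,\|\xi\|.
$$
*The maximizer $q$ is unique, and $\partial\Phi/\partial\xi_i=\operatorname{sign}(\xi_i)\sqrt{q_i}$ whenever $\xi_i\ne0$.*

**Proof.** Compatibility is an open condition on $\xi$, which gives lower semicontinuity. The upper bound follows from Cauchy–Schwarz and $\sum_iq_i=k$. For the lower bound, give $C(i)$ the weight $\xi_i^2/\|\xi\|^2$. The resulting $q$ has $q_i\ge\xi_i^2/\|\xi\|^2$.

Every $q\in\mathcal Q(\xi)$ is supported in the support of $\xi$, where the objective is strictly concave. So the maximizer is unique. Among vectors with the same signs as $\xi$, the set $\mathcal Q$ is constant, and $\Phi$ is the maximum of a compact family of linear functions. Such a maximum is differentiable where the maximizer is unique, with the stated gradient. ∎

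### B.2 The potential decreases at unit rate

We verify (2) for $\psi(z)=\Phi(y-z)$. Fix $x\in\mathcal S$ and $0<\varepsilon<\|y-x\|$, and put
$$
K=\{z\in\mathcal S:\|z-x\|\le\varepsilon\}.
$$
The compact set $y-K$ has a compact neighborhood $V\subset U$. For $\tau>0$, let $(z,\xi)\in K\times V$ minimize the lower semicontinuous function
$$
\Phi(\xi)+\frac{\|y-z-\xi\|^2}{2\tau}+\sqrt{\|z-x\|^2+\tau^2}. \tag{3}
$$
Comparison with $(x,y-x)$ bounds the minimum by $\Phi(y-x)+\tau$. Hence $y-z-\xi\to0$ as $\tau\to0$, and $\xi$ is interior to $V$ for small $\tau$.

We claim that then $\|z-x\|=\varepsilon$. Suppose not, and put
$$
p=\frac{y-z-\xi}{\tau},\qquad v=\frac{z-x}{\sqrt{\|z-x\|^2+\tau^2}},\qquad g=p-v .
$$
Then $\|v\|<1$, and minimality in $z$ makes $g$ normal at $z$. Minimality in $\xi$ gives $p_i=\operatorname{sign}(\xi_i)\sqrt{q_i}$ on the support of $\xi$. In particular, $\|p\|\ge1$ and $\langle p,\xi\rangle=\Phi(\xi)$. We exclude both cases of Lemma A.1.

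**Case (i).** The vector $\delta=y-z=\xi+\tau p$ is nonzero, and
$$
\langle p,\delta\rangle=\Phi(\xi)+\tau\|p\|^2\ge\|\xi\|+\tau\|p\|\ge\|\delta\|.
$$
Thus $\langle g,\delta\rangle\ge(1-\|v\|)\|\delta\|>0$, a contradiction.

**Case (ii).** Let $B=\{i:\xi_i\ne0,\ g_i\xi_i\le0\}$. For each compatible $C$, apply (1) with $W=W_C$. The resulting vector is supported on $C$ and has the signs of $\xi$ there. It is orthogonal to $g$, so $C$ meets $B$. Averaging over $C$ gives $\sum_{i\in B}q_i\ge1$. For $i\in B$ we have $|v_i|=|p_i-g_i|\ge\sqrt{q_i}$. Hence $\|v\|\ge1$, again a contradiction.

This proves the claim, and (3) now gives $\Phi(\xi)+\varepsilon\le\Phi(y-x)+\tau$. Along a sequence $\tau\to0$ we have $z\to x'$ and $\xi\to y-x'$. Lower semicontinuity yields (2). By Lemmas A.2 and B.1,
$$
\mathcal E_H\le\Phi(y-x)^2\le k\,D^2 .
$$

For $d=2H$, the path from Lemma A.2 has length $D$, so it is the straight segment. For $d<2H$, add auxiliary normalizers until there are $2H$, take this segment, and discard the added coordinates. ∎

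## C Proof of Theorem 4.2

### C.1 A slowly varying multiplier

**Lemma C.1.** *Let $g$ be normal at $z\ne y$, and put $\delta=y-z$. There is a positive function $r$ on $(0,\infty)$ with $|Z\,(\log r)'(Z)|\le2$ and $\langle g,r\delta\rangle\le0$, where $(r\delta)_i=r(Z_i)\delta_i$.*

**Proof.** In case (i) of Lemma A.1, take $r=1$. In case (ii), regard $\delta$ as a sum of at most $2H$ terms $a_\kappa/(Z+\kappa)$ with distinct $\kappa$ and $a_\kappa\ne0$. Negative coefficients occur only at masses of $z$. Order the terms by $\kappa$, and divide them into $t\le2H$ maximal runs of equal sign.

Between consecutive masses of one run there is a point $\zeta$ with $\delta(-\zeta)=0$, because $\delta$ has opposite infinite limits at the two ends. Choose one such point in each gap, and for run $j$ set
$$
B_j(Z)=\frac{\prod_{\kappa\text{ in run }j}(Z+\kappa)}{\prod_{\zeta\text{ in run }j}(Z+\zeta)} .
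$$
Then $\delta\prod_jB_j$ is a polynomial of degree at most $t-1$.

Assign to the runs entries $\hat c_j$ from different positions of the list in (1), as follows.

- A negative run receives its smallest mass.
- A positive run receives the second copy of the smallest mass of the next run, if there is a next run and that mass is below $\kappa_+$. Such a mass is interior, so the copy exists.
- Only the last positive run can remain unassigned. If it does, it receives any unused entry.

Put $r=\prod_jB_j/(Z+\hat c_j)$. Then $r\delta$ has the form in (1), so $\langle g,r\delta\rangle=0$.

It remains to bound the slope. Fix $Z>0$ and let $\varphi(\kappa)=Z/(Z+\kappa)$, a decreasing function with values in $(0,1)$. We have $Z(\log B_j)'=\sum\varphi(\kappa)-\sum\varphi(\zeta)$. By interlacing, this equals $\varphi(\kappa_j^*)$ for some $\kappa_j^*$ in the convex hull of run $j$. Therefore
$$
Z(\log r)'=\sum_j\big(\varphi(\kappa_j^*)-\varphi(\hat c_j)\big).
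$$
For runs assigned by the first two rules, the intervals between $\kappa_j^*$ and $\hat c_j$ have disjoint interiors. These terms total at most $1$ in absolute value. The remaining term, if present, contributes at most $1$. ∎

### C.2 Descent by blocks

Partition the indices into $J$ blocks, some possibly empty, on each of which $\log Z_i$ varies by at most $L/J$. Write $\delta^{(j)}$ for the restriction of $\delta$ to block $j$, and put $\gamma_0=\cosh(L/J)$.

On a block, the multiplier of Lemma C.1 satisfies $r_-\le r\le r_+$ with $r_+/r_-\le e^{2L/J}$. Summing $(r_+-r)(r-r_-)\delta_i^2\ge0$ over the block and applying the AM–GM inequality gives Cassels' inequality:
$$
\langle\delta^{(j)},r\delta^{(j)}\rangle\ge\frac{2\sqrt{r_-r_+}}{r_-+r_+}\,\|\delta^{(j)}\|\,\|r\delta^{(j)}\|\ge\frac{\|\delta^{(j)}\|\,\|r\delta^{(j)}\|}{\gamma_0}. \tag{4}
$$

Fix $\gamma>\gamma_0$ and let $\psi(z)=\gamma\sum_j\|(y-z)^{(j)}\|$. With $x$, $\varepsilon$ and $K$ as in Appendix B.2, let $z\in K$ minimize
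$$
\gamma\sum_j\sqrt{\|(y-z)^{(j)}\|^2+\tau^2}+\sqrt{\|z-x\|^2+\tau^2}.
$$
Suppose $\|z-x\|<\varepsilon$, and put $\delta=y-z$. Then $g=\gamma p-v$ is normal at $z$, where $\|v\|<1$ and $p^{(j)}=\delta^{(j)}/\sqrt{\|\delta^{(j)}\|^2+\tau^2}$. Lemma C.1, inequality (4), and the bound $s/\sqrt{s^2+\tau^2}\ge1-\tau/s$ give
$$
\|r\delta\|\ge\gamma\langle p,r\delta\rangle\ge\frac\gamma{\gamma_0}\Big(\sum_j\|r\delta^{(j)}\|-J\tau\max_ir(Z_i)\Big).
$$
Here $\sum_j\|r\delta^{(j)}\|\ge\|r\delta\|$ and $\max_ir(Z_i)\le e^{2L}\|r\delta\|/\|\delta\|$. Dividing by $\|r\delta\|$ yields
$$
1\ge\frac{\gamma}{\gamma_0}\Big(1-\frac{J\tau e^{2L}}{\|y-x\|-\varepsilon}\Big),
$$
which is false for small $\tau$.

Hence $\|z-x\|=\varepsilon$ for small $\tau$, and comparison with $x$ gives $\psi(z)+\varepsilon\le\psi(x)+(\gamma J+1)\tau$. A limit point as $\tau\to0$ satisfies (2). Lemma A.2 and Cauchy–Schwarz give $\mathcal E_H\le\gamma^2JD^2$. Now let $\gamma\downarrow\gamma_0$. ∎

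## D Lower bounds and the threshold

From here on, coordinates are unscaled, as in Section 3.

### D.1 Paths of laws and paths of vectors

Signed heads can reorder the outputs. We use a version of the tracking identity in Appendix G of Zheng et al. that assumes only continuity. It applies to scalar and vector outputs.

**Lemma D.1 (Tracking).** *A continuous path $f(t)$ has the same length as $\mu_{f(t)}$. If $f\mapsto\mu_f$ is injective on a closed set, then its inverse there is continuous. For separating multiplicities, the map is injective on all of $\mathbb R^d$.*

**Proof.** Always $W_2(\mu_f,\mu_g)\le\|f-g\|$. For fixed $t$ and $s$ near $t$, the point $f_i(t)$ is a nearest atom of $\mu_{f(t)}$ to $f_i(s)$. So equality holds for the pair $f(s),f(t)$. By Cousin's lemma, any time interval has a finite tagged partition in which each cell lies in this neighborhood of its tag. The triangle inequality then bounds the displacement of $f$ over the interval by the length of the law path there. The two lengths are therefore equal.

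If $\mu_{f_m}\to\mu_f$ in $W_2$, then $(f_m)$ is bounded and each of its limit points has law $\mu_f$. This proves continuity of the inverse. For separating multiplicities, the weight of an atom identifies the set of indices located at it. ∎

### D.2 Pinned normalizers

**Proof of Proposition 4.3.** Put $\ell=L/(J-1)$. Take $J$ *active* normalizers $e^{j\ell}$, $0\le j<J$. Choose $2H-1$ *pinned* normalizers and $d-2H+1-J$ *idle* ones at other points of $(1,e^L)$.

*Endpoints.* Choose $0<a_1<b_1<\dots<a_H<b_H$, and set
$$
Q_0=\prod_h(Z+a_h),\qquad Q_1=\prod_h(Z+b_h),\qquad W=\pm\prod_{i\text{ pinned}}(Z-Z_i).
$$
The polynomial $W$ has constant sign on the negative axis, so the residues of $\delta=W/(Q_0Q_1)$ alternate. For one choice of sign, $\delta=y-x$, where $x=P_0/Q_0$ and $y=P_1/Q_1$ are proper rational functions with positive residues. Thus $x,y\in\mathcal S_H$, the polynomials $P_0,Q_0$ are coprime, and $W=P_1Q_0-P_0Q_1$.

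*Multiplicities.* As $T\to\infty$, choose positive integers $n_i\equiv2^{i-1}\pmod{2^d}$ with
$$
n_i=\frac{T}{J\delta_i^2}+O(1)\ \ \text{(active)},\qquad n_i=T^2+O(1)\ \ \text{(pinned)},\qquad n_i=O(1)\ \ \text{(idle)}.
$$
The congruences make them separating. In the rescaled norm $\|f\|_T^2=\sum_i(n_i/T)f_i^2$ we have $\|\delta\|_T\to1$.

Fix $\Lambda>\sqrt{\Gamma^\pm(H,d,L)}$. By Lemma D.1, for large $T$ there is a path from $x$ to $y$ in $\mathcal S_H^\pm$ that is $\Lambda$-Lipschitz in $\|\cdot\|_T$. Discard the idle coordinates and pass to a uniform limit $f(t)$. Its pinned coordinates are constant. Its normalized active coordinates $\theta_i=(f_i-x_i)/\delta_i$ move from $\mathbf 0$ to $\mathbf 1$, with length at most $\Lambda$ in the norm $(J^{-1}\sum_i\theta_i^2)^{1/2}$.

*The limit follows one curve.* Every member of $\mathcal S_H^\pm$ equals $P/Q$, where $\deg P\le H-1$, $\deg Q\le H$, and $Q$ has nonnegative coefficients summing to one. This form passes to the limit at each time, because $P$ is determined by its values at the pinned nodes.

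For such a representation of $f(t)$, the polynomial $PQ_0-P_0Q$ has degree at most $2H-1$ and vanishes at the pinned nodes. So it equals $c_1W$ for some $c_1$, that is, $(P-c_1P_1)Q_0=P_0(Q-c_1Q_1)$. Coprimality gives $(P,Q)=c_0(P_0,Q_0)+c_1(P_1,Q_1)$ for some $c_0$. Hence
$$
\theta_i=\frac{c_1\rho_i}{c_0+c_1\rho_i},\qquad \rho_i=\frac{Q_1(Z_i)}{Q_0(Z_i)} .
$$
Let $\sigma(s)=1/(1+e^{-s})$. When one active coordinate lies in $(0,1)$, it determines $c_1/c_0=e^s$, and the whole vector is $(\sigma(s+\log\rho_i))_i$. Considering first hitting times of that coordinate, we see that the path visits any finite set of these points in increasing order of $s$. Every polygon from $\mathbf 0$ to $\mathbf 1$ through such points therefore has length at most $\Lambda$.

*Length.* Let $a_H\to0$ and $b_H\to\infty$, so that $\rho_i/b_H\to1/Z_i$. After a shift of $s$, the polygon bound passes to the curve
$$
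s\mapsto\big(\sigma(s-j\ell)\big)_{j=0}^{J-1}.
$$
Between $s=(j-\frac12)\ell$ and $s=(j+\frac12)\ell$, coordinate $j$ increases by $\tanh(\ell/4)$. Summing over $j$ gives $\Lambda\ge\sqrt J\tanh(\ell/4)$.

For the other bound, use the construction with $J=2$. The point at $s=L/2$ is $(\frac12+\eta,\frac12-\eta)$, where $\eta=\frac12\tanh(L/4)$. The polygon through it gives $\Lambda\ge2\sqrt{1/4+\eta^2}$. Letting $\Lambda\downarrow\sqrt{\Gamma^\pm}$ proves both bounds. ∎

**Proof of Corollary 4.4.** Theorem 4.1 gives $\Gamma-1\le d-2H$. For $L\le1$, Theorem 4.2 with $J=1$ gives $\Gamma-1\le\sinh^2L\le2L^2$. For $L\ge1$, taking $J=\lceil L\rceil$ gives $\Gamma-1\le2.4(L+1)-1\le4L$. This proves the upper bound.

For the lower bound, suppose first that $M\le16$. Since $\sinh s\ge s$ and $L^2\ge\max\{M,M^2\}$,
$$
\Gamma^\pm-1\ge\tanh^2\frac L4\ge\frac{L^2}{16+L^2}\ge\frac M{17}.
$$
If $M>16$, take $J=\lfloor M/4\rfloor+1$. Then $\Gamma^\pm\ge J\tanh^2(1)\ge M/8$, so $\Gamma^\pm-1\ge M/16$. ∎

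### D.3 The threshold

**Proof of Theorem 4.5.** If $d\le2H$, Theorem 4.1 gives $\mathcal E_H=D^2$. If $\bar\nu$ has at most $H$ atoms, the measures $(1-t)\nu_0+t\nu_1$ realize the straight segment.

Otherwise, no nonzero polynomial of degree at most $H$ vanishes at $-\kappa$ for every atom $\kappa$ of $\bar\nu$. Both quadratic forms defining $\lambda_I$ are then positive definite, so $\lambda_I>0$.

Let $\bar x=(x+y)/2$, and let $f=P/Q\in\mathcal S_H^\pm$ with $\deg P<\deg Q=H$. The divided difference $F\mapsto\sum_{i\in I}F(Z_i)/\omega_i$ annihilates polynomials of degree at most $2H-1$ and sends $1/(Z+\kappa)$ to $1/\omega(\kappa)$. Both $Q^2f=PQ$ and $(Q(Z)^2-Q(-\kappa)^2)/(Z+\kappa)$ are such polynomials. Therefore
$$
\sum_{i\in I}\frac{Q(Z_i)^2(\bar x_i-f_i)}{\omega_i}=\int\frac{Q(-\kappa)^2}{\omega(\kappa)}\,d\bar\nu(\kappa).
$$
Since $|\bar x_i-f_i|\le\|\bar x-f\|/\beta_i$, we obtain $\|\bar x-f\|\ge\lambda_I$.

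Now take a continuous path of finite length from $x$ to $y$ in $\mathcal S_H^\pm$, and let $f$ be its midpoint in arclength. Its squared length is at least
$$
2\|f-x\|^2+2\|y-f\|^2=D^2+4\|f-\bar x\|^2\ge D^2+4\lambda_I^2 .
$$
By Lemma D.1, the same bound holds for the action of its law. Every path admissible for $\mathcal E_H$ arises in this way, because $f\mapsto\mu_f$ is an isometry on $\mathcal S_H$. ∎

## E Signs, vector outputs and content

**Proof of Proposition 4.6.** Put $\omega(\kappa)=\prod_{i=1}^4(Z_i+\kappa)$ and $F(\kappa)=\omega(\kappa)u_\kappa$. By partial fractions, there are linear functionals $m_0,\dots,m_3$ on $\mathbb R^d$ with $m_j(F(\kappa))=(\kappa-1)^j$. On $\mathcal S_2^\pm$, their values are the moments of a signed measure with at most two atoms. For small $\varepsilon>0$, take the endpoints
$$
x^\pm=2F(1\pm\varepsilon)-F(1\pm2\varepsilon)=F(1)-\varepsilon^2F''(1)+O(\varepsilon^3).
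$$
Their moments are $(1,0,-2\varepsilon^2,\mp6\varepsilon^3)$. Hence $D>0$ and $D=O(\varepsilon^3)$.

By Lemma D.1, any admissible path lifts to a continuous path of vectors with the same length. Suppose this length is at most $c\,\varepsilon^2$, for a sufficiently small constant $c>0$. Then $m_0>0$ throughout, and the normalized central moment $M_2$ stays negative. The normalized central moment $M_3$ changes sign, so it vanishes at some time.

If the centered atoms at that time are $s$ and $t$, then $M_2=-st$ and $M_3=(s+t)M_2$. This forces $s=-t$ and $M_2=s^2\ge0$, a contradiction. Thus $\mathcal E_2^\pm\ge c^2\varepsilon^4$, while $D^2=O(\varepsilon^6)$. ∎

**Proof of Proposition 4.7(a).** The outputs have the form $(s_i\hat w)_i$, with $s_1\ge\dots\ge s_d\ge0$ and $|\hat w|=1$. These vectors form a closed set on which the law determines the vector. By Lemma D.1, we may measure the lengths of the vector paths $R\,v_\kappa\otimes\hat w$.

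Away from zero, $R$, $\kappa$ and $\hat w$ are smooth functions of the output, since $s_1/s_2$ determines $\kappa$. Let $\vartheta$ be arclength along $v_\kappa$. As $v_\kappa$ and $\hat w$ are unit vectors, the line element is
$$
dR^2+R^2\big(d\vartheta^2+|d\hat w|^2\big).
$$
The family is thus the Euclidean cone over the product of an interval and a sphere. In that product, the endpoints are at distance $\sqrt{\Delta^2+\phi^2}$. In the cone over a length space, points with radii $R_0,R_1$ and base distance $s$ have squared distance $R_0^2+R_1^2-2R_0R_1\cos\min\{\pi,s\}$ (Burago et al., 2001, §3.6). This gives the formula. It is attained by the unrolled chord over a shortest base path when $s<\pi$, and through the apex otherwise.

Now assume $\kappa_0\ne\kappa_1$ and $\phi>0$. Let $\alpha\in(0,\pi/2)$ be the angle between $v_{\kappa_0}$ and $v_{\kappa_1}$, so that $\alpha\le\Delta$. The same-image coupling gives
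$$
D^2\le R_0^2+R_1^2-2R_0R_1\cos\alpha\cos\phi .
$$
The function $\chi(t)=\cos\min\{\pi,\sqrt t\}$ is nonincreasing and convex, and it is strictly convex on $[0,\pi^2]$. Since $|\alpha-\phi|<\pi$ and $\alpha\phi>0$,
$$
\cos\alpha\cos\phi\ge\tfrac12\big[\chi((\alpha+\phi)^2)+\chi((\alpha-\phi)^2)\big]>\chi(\alpha^2+\phi^2)\ge\chi(\Delta^2+\phi^2).
$$
So the gap is positive. ∎

**Proof of Proposition 4.7(b).** Follow the linear path of aggregates with $t=\sigma(s)$, $s\in\mathbb R$. An image with normalizer $Z_i$ and total displacement $\delta_j$ then has output
$$
z_j(0)+\sigma(s+\xi_i)\,\delta_j,\qquad \xi_i=\log\frac{Z_i+\kappa_1}{Z_i+\kappa_0}.
$$
The numbers $\xi_i$ lie in an interval of length at most $L$. Put $m(s)=\max_i\sigma'(s+\xi_i)$. The function $\sigma'$ is unimodal, with integral $1$ and maximum $1/4$. Hence $\int m\le\min\{d,1+L/4\}$.

Write $i(j)$ for the normalizer index of image $j$. By Cauchy–Schwarz, the squared length of $(z_j)_j$ is at most
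$$
\Big(\int m\Big)\int\sum_j|\delta_j|^2\,\frac{\sigma'(s+\xi_{i(j)})^2}{m(s)}\,ds\le\Big(\int m\Big)\sum_j|\delta_j|^2 .
$$
Retiming to constant speed on $[0,1]$ gives the claim. ∎
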